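\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\T}{\mathsf T}
\newcommand{\cP}{\mathcal P}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\cK}{\mathcal K}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\eps}{\varepsilon}
\newcommand{\alg}{dSDA$_{\rm p}$}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\re}{Re}

\title{Sharp Worst-Case Rank Bounds and Single-Shift Doubling with Projection for Large-Scale Algebraic Riccati Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

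\begin{document}
\maketitle

\begin{abstract}
The decoupled doubling algorithm (dSDA) of Guo, Chu, Liang and Lin solves large-scale continuous-time algebraic Riccati equations in a rational Krylov subspace with a single shift. We determine how large this subspace must be when the state matrix may be unstable and nonnormal. Suppose that $\|A\|,\|B\|,\|C\|\le1$, that $A+A^{\T}\le2\omega I$ with $0\le\omega\le1$, that there are $l$ outputs, and that the distances to unstabilizability and undetectability are at least $\delta\in(0,1/2]$. We prove that
\[
N=O\big(\omega\delta^{-2}+\delta^{-1}\log(1/(\delta\eps))\big)
\]
block solves with one shift, followed by doubling on an equation of order at most $l(N+1)$, give in exact arithmetic an approximation $\widetilde X$ with $-\eps(I+X)\le\widetilde X-X\le\eps(I+X)$. The bound involves neither the dimension nor $\|X\|$. For $\eps\le\delta\le1/12$ this rank is optimal in the worst case, up to a constant factor if the number of inputs is unrestricted and up to a factor $O(\log(1/\delta))$ if it equals $l$. In the same range the untruncated dSDA needs $\Theta(\delta^{-2}\log(1/\eps))$ block solves in the worst case. The proof rests on two general results. The solution is dominated by a finite-time open-loop Gramian, up to an exponentially small term. A regularized Galerkin equation is solvable for every subspace, and is quasi-optimal for a suitable regularization parameter.
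\end{abstract}

\noindent\textbf{Key words.} continuous-time algebraic Riccati equation, decoupled structure-preserving doubling algorithm, distance to unstabilizability, large-scale problem, numerical rank, projection method

\smallskip
\noindent\textbf{AMS subject classifications.} 15A24, 65F45, 65F55, 93D15

\section{Introduction}
This paper concerns the continuous-time algebraic Riccati equation (CARE)
\begin{equation}\label{eq:care}
A^{\T}X+XA-XGX+H=0,\qquad G=BB^{\T},\quad H=C^{\T}C,
\end{equation}
with $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$ and $C\in\mathbb R^{l\times n}$. If $(A,B)$ is stabilizable and $(A,C)$ is detectable, there is exactly one positive semi-definite solution $X$, and $A_c:=A-GX$ is stable \cite{LR}. For large $n$ one looks for an approximation of low rank.

Projection methods obtain one from a small CARE on a Krylov subspace \cite{Sim} or on a space of snapshots \cite{KS}. The small equation need not be solvable. The usual safeguard is to assume that the field of values of $A$ lies in the open left half-plane \cite{Sim}; other sufficient conditions are given in \cite{ZFC}. Newton's method needs a stabilizing initial guess. Iterations of ADI type \cite{RADI,MOR}, and the related oblique projections \cite{BF,Zul}, are well defined by construction, but their speed depends on how the shifts suit the unknown matrix $A_c$.

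The structure-preserving doubling algorithm (SDA) \cite{CFL,LX} needs only stabilizability and detectability. Guo, Chu, Liang and Lin \cite{GCLL1} found a decoupled form, the dSDA, whose $k$th iterate lies in the subspace generated from $C^{\T}$ by $2^k$ solves with one matrix $A^{\T}-\gamma I$; see also \cite{GL}. In \cite{GCLL2} they added truncation and argued that the approach yields low-rank solutions without initial stabilization and without solvability assumptions on projected equations. They also suggested that several shifts are unnecessary. These claims raise a quantitative question. If we know only that the problem is stabilizable and detectable with some margin, what rank does $X$ have, and does one shift attain it?

To our knowledge, the existing theory does not answer this. Rank bounds use the stability of $A$, under which $X$ is below the observability Gramian \cite{Opm}, or spectral information on $A$ or on closed-loop matrices \cite{BT,BB,MS}. The error bound for the SDA \cite{LX} contains $X$, the dual solution and powers of the closed-loop Cayley transform. The size of $X$ has long been linked to the distance to uncontrollability \cite{GaL}, but it can be exponentially large in the reciprocal margin (Remark~\ref{rk:size}).

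Here we answer the question. In the worst case over problems with given norms and margins, the subspace of the dSDA is optimal. The approximation that the dSDA selects from this subspace converges more slowly than necessary, and we replace it by one that attains the optimal rate.

\subsection*{Main Contributions}
Scale \eqref{eq:care} so that $\|B\|,\|C\|\le1$ and $A+A^{\T}\le2\omega I$ with $0\le\omega\le1$. Let $\alpha\ge\max\{1,\|A\|\}$, and let $\delta\le1/2$ be a positive lower bound for the distances to unstabilizability and undetectability. Errors are relative to $I+X$, arithmetic is exact, and all constants are absolute.
\begin{enumerate}[(1)]
\item The Gramian bound for stable $A$ has a counterpart for all these problems (Theorem~\ref{thm:dom}):
\[
X\le\frac c{\delta^2}\Big(\int_0^Te^{tA^{\T}}He^{tA}\,dt+e^{-\delta T/3}I\Big)\quad\text{for }T\ge96\Big(\frac\omega{\delta^2}+\frac1\delta\Big).
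\]
\item Two regularizing terms make the projected CARE solvable for every subspace, once the subspace is enlarged by one multiplication with $A^{\T}$ and by $C^{\T}$. With a suitable parameter, the error is $O(\eps)$ as soon as the subspace carries any approximation with error $\delta^2\eps/\alpha$ (Theorem~\ref{thm:cea}).
\item The resulting algorithm, the \alg, reaches error $\eps$ with
\[
O\Big(\alpha\Big(\frac\omega{\delta^2}+\frac1\delta\log\frac\alpha{\delta\eps}\Big)\Big)
\]
block solves with one shift. Its feedback is stabilizing if $\eps\le\delta^4/(c\alpha)$ (Theorem~\ref{thm:main}). For $\alpha=1$ and $\eps\le\delta\le1/12$ its rank has the optimal worst-case order. If only problems with $m=l$ are admitted, our lower bound is weaker by at most a factor $\log(1/\delta)$ (Theorem~\ref{thm:lower}).
\item The untruncated dSDA with $\gamma=4\alpha$ has error at most $c\alpha^2\delta^{-8}e^{-\delta^22^k/(16\alpha)}$. No positive shift improves the order of the exponent in the worst case (Theorem~\ref{thm:sda} and Example~\ref{ex:sda}).
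\end{enumerate}

Several ingredients are borrowed. Turning a resolvent inequality into a time-domain inequality by a cutoff and Plancherel's theorem follows Burq and Zworski \cite{BZ} and Miller \cite{Mil}, who treat unitary groups. We add a convex weight of Carleman type in time to handle growing solutions. The outcome is akin to the weak observability inequalities of \cite{TWX}. Pairing a trajectory with an optimal costate is a standard device in turnpike theory \cite{PZ}, and open-loop snapshots were used as a projection space in \cite{KS}.

\subsection*{Organization}
Section~\ref{sec:pre} defines the class of problems and recalls the SDA. Section~\ref{sec:comp} describes the algorithm and Section~\ref{sec:err} analyzes it. Section~\ref{sec:ex} gives the lower bounds, and Section~\ref{sec:con} concludes. Two technical lemmas are proved in the appendices.

\subsection*{Notations}
The symbol $\|\cdot\|$ is the Euclidean or spectral norm, and $\|f\|_{(a,b)}$ is the norm in $L^2(a,b)$. A pair $(f,g)$ is treated as a stacked vector. The superscripts $\T$ and $*$ denote the transpose and conjugate transpose, and $\oplus$ the direct sum. Symmetric matrices are compared in the semi-definite order, and $\lambda_j$ is the $j$th largest eigenvalue. The letter $c$ denotes positive absolute constants that may change between occurrences; numbered constants are fixed. A block solve has at most $l$ right-hand sides.

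\section{Preliminaries}\label{sec:pre}
\begin{definition}
For $\alpha\ge1$, $0\le\omega\le1$ and $0<\delta\le1/2$, the class $\cP(\alpha,\omega,\delta)$ consists of the real triples $(A,B,C)$, of any dimensions, such that
\[
\|A\|\le\alpha,\qquad\|B\|\le1,\qquad\|C\|\le1,\qquad A+A^{\T}\le2\omega I,
\]
and, for all $z\in\mathbb C^n$ and $\re s\ge0$,
\begin{equation}\label{eq:hautus}
\begin{aligned}
\|(A-sI)z\|^2+\|Cz\|^2&\ge\delta^2\|z\|^2,\\
\|(A^{\T}-sI)z\|^2+\|B^{\T}z\|^2&\ge\delta^2\|z\|^2.
\end{aligned}
\end{equation}
\end{definition}

The best constants in \eqref{eq:hautus} are the distances to undetectability and unstabilizability under complex perturbations; compare \cite{Eis}. Dividing \eqref{eq:care} by a large enough number leaves $X$ unchanged and puts any stabilizable and detectable problem in one of these classes. The dual triple $(A^{\T},C^{\T},B^{\T})$ lies in the same class, and we call its solution $Y$. Note that $\|e^{tA}\|\le e^{\omega t}$ for $t\ge0$.

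Except in Section~\ref{sec:ex}, we fix $(A,B,C)\in\cP(\alpha,\omega,\delta)$. For $0<\eps\le1$ put
\[
L:=32\Big(\frac\omega{\delta^2}+\frac1\delta\Big),\quad
T_\eps:=\frac\omega{\delta^2}+\frac1\delta\log\frac\alpha{\delta\eps},\quad
Q_T:=\int_0^Te^{tA^{\T}}He^{tA}\,dt.
\]
Then $1/\delta\le L\le64/\delta^2$. For a vector $v$ and a symmetric matrix $\widetilde X$, define
\[
|v|_X:=\|(I+X)^{1/2}v\|,\qquad
\err(\widetilde X):=\|(I+X)^{-1/2}(X-\widetilde X)(I+X)^{-1/2}\|.
\]
Thus $\err(\widetilde X)\le\eps$ means that every optimal cost $v^{\T}Xv$ is reproduced to within $\eps(\|v\|^2+v^{\T}Xv)$. It implies $\|X-\widetilde X\|\le\eps(1+\|X\|)$.

We use the following standard facts \cite{LR}. The number $J:=v^*Xv$ is the minimum of $\|(u,Cx)\|_{(0,\infty)}^2$ subject to $x'=Ax+Bu$ and $x(0)=v$. The \emph{optimal trajectory from $v$} consists of $x(t)=e^{tA_c}v$, $p=Xx$, $u=-B^{\T}p$ and $y=Cx$. It decays exponentially and satisfies
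\begin{equation}\label{eq:opt}
x'=Ax+Bu,\qquad-p'=A^{\T}p+C^{\T}y,\qquad x(t)^*Xx(t)=\|(u,y)\|_{(t,\infty)}^2.
\end{equation}
In particular $(x,p)'=\cH(x,p)$, where $\cH:=\left[\begin{smallmatrix}A&-G\\-H&-A^{\T}\end{smallmatrix}\right]$ has norm at most $2\alpha$.

Let $\gamma>0$ be such that $A_\gamma:=A-\gamma I$ and $K_\gamma:=A_\gamma^{\T}+HA_\gamma^{-1}G$ are nonsingular, as they are for $\gamma=4\alpha$. The SDA starts from $A_0=I+2\gamma K_\gamma^{-\T}$, $G_0=2\gamma A_\gamma^{-1}GK_\gamma^{-1}$ and $H_0=2\gamma K_\gamma^{-1}HA_\gamma^{-1}$. With $M_k=(I+G_kH_k)^{-1}$, it iterates
\[
A_{k+1}=A_kM_kA_k,\quad G_{k+1}=G_k+A_kM_kG_kA_k^{\T},\quad H_{k+1}=H_k+A_k^{\T}H_kM_kA_k.
\]

\begin{lemma}[\cite{CFL,LX}]\label{lm:sda}
The iteration is well defined, $0\le H_k\le X$ and $0\le G_k\le Y$. With $R:=(A_c-\gamma I)^{-1}(A_c+\gamma I)$,
\[
X-H_k=(R^{2^k})^{\T}(X+XG_kX)R^{2^k}.
\]
\end{lemma}

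The dSDA \cite{GCLL1} computes the same $H_k$, in factored form, from $2^k$ block solves. The range of $H_k$ lies in $\cK_{2^k}$, where
\[
\cK_N:=\range\big[A_\gamma^{-\T}C^{\T},\ (A_\gamma^{-\T})^2C^{\T},\ \dots,\ (A_\gamma^{-\T})^NC^{\T}\big].
\]

\section{Computational Issues}\label{sec:comp}
\subsection{Regularized projection}
Let $\cV\subseteq\mathbb R^n$ be any subspace, and let $P$ be the orthogonal projector onto $\cV^\perp$. Let the columns of $W$ be an orthonormal basis of
\[
\cW:=\cV+A^{\T}\cV+\range(C^{\T}),
\]
and put $\Pi:=WW^{\T}$. Since $\cV\subseteq\cW$, we have $P\Pi=\Pi P$ and $P(I-\Pi)=I-\Pi$. For $0<\nu\le1$ consider
\begin{equation}\label{eq:small}
\widehat A^{\T}Z+Z\widehat A-Z\widehat GZ+\widehat H=0,
\end{equation}
where
\[
\widehat A:=W^{\T}AW,\qquad\widehat G:=W^{\T}\Big(G+\frac{\alpha^2}\nu P\Big)W,\qquad\widehat H:=W^{\T}HW+\nu I.
\]
The extra term in $\widehat G$ is a cheap fictitious control. It acts in the directions through which the discarded part of the state enters the small system. We have $\widehat G=\widehat B\widehat B^{\T}$ and $\widehat H=\widehat C^{\T}\widehat C$, with $\widehat B:=W^{\T}[B,\ \alpha\nu^{-1/2}P]$ and $\widehat C^{\T}:=[W^{\T}C^{\T},\ \nu^{1/2}I]$.

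\begin{lemma}\label{lm:solvable}
For every $\cV$, equation \eqref{eq:small} has a unique positive semi-definite solution $Z$. With $\kappa:=2\alpha^2/\nu$ and $\delta':=\min\{\delta,\nu^{1/2}\}/\kappa$, the triple $(\widehat A/\kappa,\widehat B/\sqrt\kappa,\widehat C/\sqrt\kappa)$ lies in $\cP(1,1,\delta')$.
\end{lemma}
\begin{proof}
Because $A^{\T}\cV\subseteq\cW$, we have the orthogonal decomposition
\[
(A^{\T}-sI)Wz=W(\widehat A^{\T}-sI)z+(I-\Pi)A^{\T}PWz.
\]
For $\re s\ge0$, \eqref{eq:hautus} therefore gives
\begin{align*}
\delta^2\|z\|^2&\le\|(\widehat A^{\T}-sI)z\|^2+\alpha^2\|PWz\|^2+\|B^{\T}Wz\|^2\\
&\le\|(\widehat A^{\T}-sI)z\|^2+\|\widehat B^{\T}z\|^2.
\end{align*}
Also $\|\widehat Cz\|^2\ge\nu\|z\|^2$. So the small problem is stabilizable and detectable. The norms of $\widehat A$, $\widehat G$ and $\widehat H$ are at most $\kappa$, and the scaling reduces the margins by at most the factor $\kappa$.
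\end{proof}

We write $X_\cV:=WZW^{\T}$. Let $Z_k$ be the iterate $H_k$ of the SDA applied to \eqref{eq:small} with the shift $4\kappa$, and put $\widetilde X:=WZ_kW^{\T}$. The same $Z_k$ results from the scaled triple of Lemma~\ref{lm:solvable} with the shift $4$.

\subsection{Algorithm \alg}
Take $\gamma=4\alpha$ and $\cV=\cK_N$. Then $\cW=\cK_N+\range(C^{\T})$. The subscript in \alg\ stands for projection, and the parameters $N,\nu,k$ are fixed in Theorem~\ref{thm:main}.
\begin{enumerate}
\item \texttt{Compute} an orthonormal basis $V$ of $\cK_N$ by $N$ block solves with $A_\gamma^{\T}$.
\item \texttt{Extend} it by at most $l$ columns to an orthonormal basis $W=[V,V']$ of $\cK_N+\range(C^{\T})$.
\item \texttt{Form} $\widehat A$, $\widehat G$ and $\widehat H$, using $W^{\T}PW=0\oplus I$.
\item \texttt{Apply} $k$ doubling steps to \eqref{eq:small}, and \texttt{return} $W$ and $Z_k$.
\end{enumerate}
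Only Step 1 solves systems of order $n$. The doubling steps act on matrices of order at most $l(N+1)$, so their cost does not grow with $k$.

\section{Error Analysis}\label{sec:err}
\subsection{Estimates for trajectories}
Write $\cD z:=(z'-Az,\ Cz)$. The first lemma says that the forcing and the output control the state with a constant of order $1/\delta$, provided that they are observed for an additional time $L$.

\begin{lemma}\label{lm:delay}
Let $\beta\in\{0,\delta/4\}$, $t_1\in\mathbb R$ and $\varrho(t):=\min\{1,e^{\beta(t-t_1)}\}$. If $z$ is locally absolutely continuous and $z,z'\in L^2(-\infty,t_1+L)$, then
\[
\|\varrho z\|_{(-\infty,t_1)}\le\frac{28}\delta\,\|\varrho\,\cD z\|_{(-\infty,t_1+L)}.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:delay}.
\end{proof}

Below, $\chi(t):=\min\{1,\max\{0,t\}\}$, and a product with $\chi$ is extended by zero to $t<0$.

\begin{lemma}\label{lm:traj}
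The optimal trajectory from $v\in\mathbb C^n$, with cost $J$, satisfies
\begin{enumerate}[\rm(a)]
\item $\|p\|_{(L,\infty)}\le28\delta^{-1}J^{1/2}$;
\item $\int_0^\infty|x(t)|_X^2\,dt\le c\delta^{-2}|v|_X^2$;
\item $\|(x(L),p(L))\|\le c\delta^{-1}|v|_X$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), apply Lemma~\ref{lm:delay} to the dual triple, with $\beta=0$, $t_1=-L$ and $z(t)=p(-t)$. By \eqref{eq:opt}, $z'-A^{\T}z=C^{\T}y(-t)$ and $B^{\T}z=-u(-t)$.

Since $\omega\le1$, variation of constants gives, for $0\le s\le t\le s+1$,
\begin{equation}\label{eq:local}
\|x(t)\|\le e\big(\|x(s)\|+J^{1/2}\big),\qquad\|p(s)\|\le e\big(\|p(t)\|+J^{1/2}\big).
\end{equation}
In particular $\|x\|_{(0,1)}\le c|v|_X$. By \eqref{eq:hautus} on the imaginary axis and Plancherel's theorem,
\[
\delta\|\chi x\|_{(0,\infty)}\le\|\cD(\chi x)\|_{(0,\infty)}\le\|x\|_{(0,1)}+J^{1/2}.
\]
Hence $\|x\|_{(0,\infty)}\le c\delta^{-1}|v|_X$. Moreover $x^*Xx=p^*x\le J$, so
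\[
\int_0^\infty x^*Xx\,dt\le LJ+\|p\|_{(L,\infty)}\|x\|_{(L,\infty)}\le c\delta^{-2}|v|_X^2.
\]
This proves (b). For (c), average the first inequality of \eqref{eq:local} over $s\in[L-1,L]$ with $t=L$, and the second over $t\in[L,L+1]$ with $s=L$.
\end{proof}

Dynamic programming bounds the optimal cost by the cost along any finite trajectory plus a terminal term involving $X$. On a long enough interval, that term can be replaced by one with an absolute constant.

\begin{lemma}\label{lm:pair}
If $S\ge2L$ and $\xi'=A\xi+B\widetilde u$ on $[0,S]$, then
\[
\|X^{1/2}\xi(0)\|\le\|(\widetilde u,C\xi)\|_{(0,S)}+28\,\|\xi\|_{(S-1/\delta,S)}.
\]
\end{lemma}
\begin{proof}
Take the optimal trajectory from $v=\xi(0)$. By \eqref{eq:opt}, $(p^*\xi)'=-y^*C\xi-u^*\widetilde u$. Hence, for $0\le t\le S$,
\[
J=p(0)^*\xi(0)\le|p(t)^*\xi(t)|+J^{1/2}\|(\widetilde u,C\xi)\|_{(0,S)}.
\]
Average over $t\in[S-1/\delta,S]\subset[L,\infty)$. By Lemma~\ref{lm:traj}(a), the first term on the right contributes at most
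\[
\delta\,\|p\|_{(L,\infty)}\|\xi\|_{(S-1/\delta,S)}\le28J^{1/2}\|\xi\|_{(S-1/\delta,S)}.
\]
If $J>0$, divide by $J^{1/2}$; otherwise there is nothing to prove.
\end{proof}

\begin{theorem}\label{thm:dom}
For every $(A,B,C)\in\cP(\alpha,\omega,\delta)$ and every $T\ge3L$,
\[
X\le c\,\delta^{-2}\big(Q_T+e^{-\delta T/3}I\big).
\]
\end{theorem}
\begin{proof}
Let $\xi(t)=e^{tA}v$ and $S=T-L$, so that $S\ge2L$ and $S\ge2T/3$. Apply Lemma~\ref{lm:delay} to $z=\chi\xi$ with $\beta=\delta/4$ and $t_1=S$. Here $\cD z=(\chi'\xi,\chi C\xi)$. On $[0,1]$ we have $\varrho\|\xi\|\le ce^{-\delta S/4}\|v\|$. On $[S-1/\delta,S]$ we have $\chi=1$ and $\varrho\ge e^{-1/4}$. Therefore
\[
\|\xi\|_{(S-1/\delta,S)}\le c\delta^{-1}\big(e^{-\delta T/6}\|v\|+\|C\xi\|_{(0,T)}\big).
\]
Insert this in Lemma~\ref{lm:pair} with $\widetilde u=0$, square, and use $\|C\xi\|_{(0,T)}^2=v^*Q_Tv$.
\end{proof}

\subsection{Quasi-optimality and stabilization}
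\begin{theorem}\label{thm:cea}
Let $(A,B,C)\in\cP(\alpha,\omega,\delta)$, let $\cV$ be any subspace, and let $0<\nu\le1$. With $\theta:=\|PX(I+X)^{-1/2}\|$,
\begin{equation}\label{eq:cea}
\err(X_\cV)\le\frac c{\delta^2}\Big(\nu+\frac{\alpha^2\theta^2}\nu\Big),\qquad\theta^2\le\|PXP\|.
\end{equation}
In particular, if some symmetric matrix $X'$ with range in $\cV$ has $\err(X')\le\nu/(2\alpha)$, then $\err(X_\cV)\le c\nu/\delta^2$.
\end{theorem}
\begin{proof}
Fix $v\in\mathbb R^n$, with optimal trajectory $(x,p,u,y)$ and cost $J$. In this proof, norms of functions are taken in $L^2(0,\infty)$. The number $\widehat J:=v^{\T}X_\cV v$ is the minimum of
\[
\|\widetilde u\|^2+\|w\|^2+\|CWz\|^2+\nu\|z\|^2
\]
subject to
\begin{equation}\label{eq:smallsys}
z'=\widehat Az+W^{\T}B\widetilde u+\alpha\nu^{-1/2}W^{\T}Pw,\qquad z(0)=W^{\T}v.
\end{equation}

\emph{Upper bound.} Put $z=W^{\T}x$, $\widetilde u=u$ and $w=\nu^{1/2}\alpha^{-1}A(I-\Pi)x$. Since $A^{\T}\cV\subseteq\cW$, we have $Pw=w$, so \eqref{eq:smallsys} holds. Since $C\Pi=C$, we have $CWz=y$. By Lemma~\ref{lm:traj}(b),
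\[
\widehat J\le J+2\nu\|x\|^2\le J+c\nu\delta^{-2}|v|_X^2.
\]

\emph{Lower bound.} Now let $(z,\widetilde u,w)$ be optimal for \eqref{eq:smallsys}, and put $\xi=Wz$. Then $\xi'=A\xi+B\widetilde u+d$, where
\[
d=\alpha\nu^{-1/2}\Pi Pw-(I-\Pi)(A\xi+B\widetilde u).
\]
We have $Pd=d$ and
\[
\|d\|\le\alpha\nu^{-1/2}\big(\|w\|+\nu^{1/2}\|z\|\big)+\|\widetilde u\|.
\]
Put $\eta:=\|Pp\|$. Pointwise, the length of $Pp(t)$ is at most $\theta|x(t)|_X$, so Lemma~\ref{lm:traj}(b) gives $\eta\le c\theta\delta^{-1}|v|_X$. Integrating $(p^{\T}\xi)'=-y^{\T}C\xi-u^{\T}\widetilde u+(Pp)^{\T}d$ over $(0,\infty)$ yields
\begin{align*}
v^{\T}X\Pi v
&\le\|y\|\|C\xi\|+(\|u\|+\eta)\|\widetilde u\|+\alpha\nu^{-1/2}\eta\big(\|w\|+\nu^{1/2}\|z\|\big)\\
&\le\tfrac12\big(\|y\|^2+(\|u\|+\eta)^2+2\alpha^2\eta^2/\nu\big)+\tfrac12\widehat J.
\end{align*}
Because $I-\Pi=P(I-\Pi)$, the left side is at least $J-\theta|v|_X^2$. Consequently
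\[
J-\widehat J\le2\theta|v|_X^2+2\eta|v|_X+\frac{3\alpha^2\eta^2}\nu
\le c\Big(\nu+\frac{\alpha^2\theta^2}{\delta^2\nu}\Big)|v|_X^2.
\]
In the last step we used $2\theta\le\nu+\theta^2/\nu$ and $2\eta|v|_X\le\nu|v|_X^2+\eta^2/\nu$. This proves the first inequality of \eqref{eq:cea}. The second follows from $X(I+X)^{-1}X\le X$.

Finally let $\eps':=\err(X')\le\nu/(2\alpha)\le1/2$, and let $v\in\cV^\perp$ be a unit vector. Then $X'v=0$, so $v^{\T}Xv\le\eps'|v|_X^2$ and $|v|_X^2\le2$. For every vector $q$,
\[
|v^{\T}Xq|=|v^{\T}(X-X')q|\le\sqrt2\,\eps'|q|_X.
\]
Thus $\theta\le\sqrt2\,\eps'\le\nu/\alpha$.
\end{proof}

\begin{lemma}\label{lm:stab}
There is an absolute constant $c_0$ such that $A-GX'$ is stable whenever $X'$ is symmetric and $\err(X')\le\delta^4/(c_0\alpha)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:stab}.
\end{proof}

\subsection{Convergence of the dSDA}
\begin{theorem}\label{thm:sda}
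For $(A,B,C)\in\cP(\alpha,\omega,\delta)$ and $\gamma=4\alpha$, the iterates of the SDA, and hence of the untruncated dSDA, satisfy
\[
\err(H_k)\le c\,\alpha^2\delta^{-8}\exp\Big(-\frac{\delta^2\,2^k}{16\,\alpha}\Big)\qquad(k\ge0).
\]
\end{theorem}
\begin{proof}
Put $N=2^k$. If $N<25\alpha L/2$, then $\delta^2N/\alpha\le800$, and the claim follows from $\err(H_k)\le1$. Assume $N\ge25\alpha L/2$ and factor
\begin{equation}\label{eq:factor}
R^N=e^{3LA_c}\,f(A_c)\,e^{LA_c},\qquad f(s):=\Big(\frac{s+\gamma}{s-\gamma}\Big)^Ne^{-4Ls}.
\end{equation}
Let $E:=\left[\begin{smallmatrix}I\\X\end{smallmatrix}\right]$. We estimate the three factors in turn.

\emph{Right factor.} Lemma~\ref{lm:traj}(c) states that $\|Ee^{LA_c}v\|\le c\delta^{-1}|v|_X$.

\emph{Left factor.} Along an optimal trajectory, $\xi(t):=p(3L-t)$ solves the dual system, with control $y(3L-t)$ and output $-u(3L-t)$. Lemma~\ref{lm:pair} for the dual triple with $S=2L$, and Lemma~\ref{lm:traj}(a), give
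\[
\|Y^{1/2}p(3L)\|\le J^{1/2}+28\|p\|_{(L,L+1/\delta)}\le c\delta^{-1}J^{1/2}.
\]
Since $x(3L)^*Xx(3L)\le J\le\|Ev\|^2$, it follows that
\[
\|(X+XYX)^{1/2}e^{3LA_c}v\|\le c\delta^{-1}\|Ev\|.
\]

\emph{Middle factor.} Let $\re s=0$ and $(sI-\cH)\zeta=g$, with $\zeta=(\zeta_1,\zeta_2)$ and $g=(g_1,g_2)$. Then
\[
b:=\|C\zeta_1\|^2+\|B^{\T}\zeta_2\|^2=\re(\zeta_2^*g_1+\zeta_1^*g_2)\le\|\zeta\|\|g\|.
\]
By \eqref{eq:hautus},
\[
\delta^2\|\zeta\|^2\le\|g_1-G\zeta_2\|^2+\|g_2-H\zeta_1\|^2+b\le2\|g\|^2+3\|\zeta\|\|g\|.
\]
Hence $\|(sI-\cH)^{-1}\|\le5\delta^{-2}$ on the imaginary axis. A Neumann series gives the bound $10\delta^{-2}$ for $|\re s|\le\delta^2/10$, and the bound $1$ for $|s|\ge3\alpha$.

The boundary $\Gamma$ of $\{|s|\le3\alpha,\ \re s\le-\delta^2/10\}$ therefore encloses the spectrum of $A_c$. Since $E(sI-A_c)^{-1}=(sI-\cH)^{-1}E$, Cauchy's formula gives
\[
\|Ef(A_c)v\|\le c\alpha\delta^{-2}\max_\Gamma|f|\,\|Ev\|.
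\]
On $\Gamma$,
\[
\Big|\frac{s+\gamma}{s-\gamma}\Big|\le\exp\frac{2\gamma\re s}{\gamma^2+|s|^2}\le\exp\frac{8\re s}{25\alpha}.
\]
With $\delta^2L\le64$, we obtain
\[
\max_\Gamma|f|\le\exp\Big(-\frac{\delta^2}{10}\Big(\frac{8N}{25\alpha}-4L\Big)\Big)\le c\exp\Big(-\frac{\delta^2N}{32\alpha}\Big).
\]

By Lemma~\ref{lm:sda}, $0\le v^*(X-H_k)v\le\|(X+XYX)^{1/2}R^Nv\|^2$. Inserting \eqref{eq:factor} and the three estimates completes the proof.
\end{proof}

\subsection{Convergence of the \alg}
The preceding results reduce the CARE to a linear problem in which $B$ does not appear. It suffices to find a subspace that captures $e^{tA^{\T}}C^{\T}$ on a finite interval.

\begin{theorem}\label{thm:crit}
There are absolute constants $c_1,c_2,c_3\ge1$ with the following property. Let $(A,B,C)\in\cP(\alpha,\omega,\delta)$, $0<\eps\le1$, and
\begin{equation}\label{eq:par}
\nu=\delta^2\eps/c_1,\qquad k\ge c_3\log\frac\alpha{\delta\eps}.
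\end{equation}
Suppose that, for some $T\ge c_2T_\eps$, the subspace $\cV$ satisfies
\begin{equation}\label{eq:crit}
\|PQ_TP\|\le16\,e^{-\delta T/3}.
\end{equation}
Then $\|PXP\|\le\eps$, and $\widetilde X=WZ_kW^{\T}$ satisfies $\widetilde X\ge0$ and $\err(\widetilde X)\le\eps$.
\end{theorem}
\begin{proof}
Choose $c_1$ so that \eqref{eq:cea} gives $\err(X_\cV)\le\eps/3$ whenever $\theta\le\nu/\alpha$. For $c_2$ large we have $T\ge3L$, and Theorem~\ref{thm:dom} gives
\[
\theta^2\le\|PXP\|\le c\delta^{-2}e^{-\delta T/3}\le c\delta^{-2}(\delta\eps/\alpha)^{c_2/3}.
\]
Since $\delta\eps/\alpha\le1/2$, the right side is at most $\nu^2/\alpha^2\le\eps$ for $c_2$ large.

In Lemma~\ref{lm:solvable} we have $\log(1/\delta')\le c\log(\alpha/(\delta\eps))$. Theorem~\ref{thm:sda}, applied to the scaled small problem, therefore gives $0\le Z-Z_k\le(\eps/3)(I+Z)$ for $c_3$ large. Hence
\[
0\le X_\cV-\widetilde X\le\tfrac\eps3(I+X_\cV)\le\tfrac{2\eps}3(I+X).
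\]
Finally, $Z_k\ge0$ by Lemma~\ref{lm:sda}.
\end{proof}

\begin{theorem}\label{thm:main}
Let $(A,B,C)\in\cP(\alpha,\omega,\delta)$ and $0<\eps\le1$. Run the \alg\ in exact arithmetic with the parameters \eqref{eq:par} and
\[
N\ge4c_2\,\alpha\Big(\frac\omega{\delta^2}+\frac1\delta\log\frac\alpha{\delta\eps}\Big).
\]
Then it returns a positive semi-definite $\widetilde X$ of rank at most $l(N+1)$ with $\err(\widetilde X)\le\eps$. If $\eps\le\delta^4/(c_0\alpha)$, then $A-G\widetilde X$ is stable. Moreover $\lambda_j(X)\le\eps$ for all $j>lN$.
\end{theorem}
\begin{proof}
Put $F:=A(\gamma I-A)^{-1}$. Then $\|F\|\le1/3$ and $I+F=\gamma(\gamma I-A)^{-1}$. For $t\ge0$,
\[
e^{tA}=(I+F)\,g(F),\qquad g(\zeta):=\frac1{1+\zeta}\exp\frac{\gamma t\zeta}{1+\zeta}=\sum_{j\ge0}g_j\zeta^j.
\]
In the unit disk $\re(\zeta/(1+\zeta))\le1/2$. Cauchy's estimate on $|\zeta|=2/3$ thus gives $|g_j|\le3e^{2\alpha t}(3/2)^j$. If $v\perp\cK_N$, then $C(I+F)F^jv=0$ for $j<N$, and so
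\[
\|Ce^{tA}v\|\le\tfrac43\sum_{j\ge N}3e^{2\alpha t}2^{-j}\|v\|=8e^{2\alpha t}2^{-N}\|v\|.
\]
With $T:=N/(4\alpha)\ge c_2T_\eps$, integration gives
\[
\|PQ_TP\|\le16(e/4)^N\le16e^{-\delta T/3}.
\]
Now apply Theorem~\ref{thm:crit} and Lemma~\ref{lm:stab}. The eigenvalue bound follows from $\|PXP\|\le\eps$, $\dim\cK_N\le lN$ and the minimax principle.
\end{proof}

\subsection{Other subspaces}
When $A$ has more structure, \eqref{eq:crit} can be met more cheaply. In both corollaries, $(A,B,C)\in\cP(\alpha,\omega,\delta)$, the parameters are those of \eqref{eq:par}, and $T=c_2T_\eps$. The first reduces the CARE to one Lyapunov equation with a stable coefficient. The method that solves this equation, and any truncation within it, matter only through the final error.

\begin{corollary}
Put $\sigma=\omega+\delta$, and let $Q$ solve $(A-\sigma I)^{\T}Q+Q(A-\sigma I)+H=0$. If $\widetilde Q$ is symmetric and $\|Q-\widetilde Q\|\le e^{-3\sigma T}$, then $\cV=\range(\widetilde Q)$ gives $\err(\widetilde X)\le\eps$. For symmetric $A$, such a $\widetilde Q$ is obtained from $O(\sigma T_\eps\log(\alpha/\delta))$ block solves with several shifts.
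\end{corollary}
\begin{proof}
We have $Q_T\le e^{2\sigma T}Q$ and $P\widetilde Q=0$. Hence $\|PQ_TP\|\le e^{-\sigma T}$, which implies \eqref{eq:crit}.

If $A$ is symmetric, the spectrum of $\sigma I-A$ lies in $[\delta,3\alpha]$, and $\|Q\|\le1/(2\delta)$. The ADI iteration with shifts $\mu_i>0$ uses one block solve per shift and has error $r(\sigma I-A)\,Q\,r(\sigma I-A)$, where $r(s)=\prod_i(s-\mu_i)/(s+\mu_i)$ \cite{LW}. One cycle through the shifts $2^i\delta\le3\alpha$, $i\ge0$, gives $|r|\le1/3$ on the spectrum. Since $\sigma T\ge\log(1/\delta)$, it suffices to use $O(\sigma T)$ cycles.
\end{proof}

The second corollary uses exponentials of Kronecker sums, as Grasedyck \cite{Gra} did for linear systems.

\begin{corollary}
Suppose that $A=\sum_{i=1}^dI\otimes\dots\otimes A^{(i)}\otimes\dots\otimes I$, with factors of order $n_0$, and that the columns of $B$ and $C^{\T}$ are given as elementary tensors. Then a factored $\widetilde X$ of order $n_0^d$ with $\err(\widetilde X)\le\eps$ can be computed from $d$ matrix exponentials of order $n_0$ and a number of exact operations polynomial in $d,n_0,m,l,\alpha,1/\delta$ and $\log(1/\eps)$.
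\end{corollary}
\begin{proof}
Let $N=\lceil8\alpha T\rceil$ and $h=T/N$. Let $\cV$ be spanned by the columns of $e^{jhA^{\T}}C^{\T}$, $0\le j<N$. For real unit vectors $v\perp\cV$ and $b$, the function $b^{\T}Ce^{tA}v$ has $N$ zeros in $[0,T]$, and its $N$th derivative is at most $\alpha^Ne^T$ in modulus there. By the interpolation error formula, the function is bounded by $(\alpha T)^Ne^T/N!\le e^{T-N}\le e^{-7T}$. This gives \eqref{eq:crit}.

Since $e^{hA}=\bigotimes_ie^{hA^{(i)}}$, the space $\cW$ is spanned by $2lN$ vectors, each a sum of at most $d$ elementary tensors. Their inner products with each other, with their images under $A$, and with the columns of $B$ are computed factor by factor. These numbers determine the coordinates of $W$ and the coefficients of \eqref{eq:small}.
\end{proof}

\section{Worst-Case Examples}\label{sec:ex}
We use two elementary facts.

\begin{lemma}\label{lm:rank}
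Consider a stabilizable and detectable problem with $\|B\|\le1$.
\begin{enumerate}[\rm(a)]
\item If $\eps\le1/2$ and $\lambda_r(X)>2\eps$, then every $X'$ with $\err(X')\le\eps$ has rank at least $r$.
\item If $A+A^{\T}\ge2\mu I$ with $\mu>0$, then $X\ge2\mu I$.
\end{enumerate}
\end{lemma}
\begin{proof}
On the kernel of $X'$ we have $v^{\T}Xv\le\eps|v|_X^2$, so $v^{\T}Xv\le2\eps\|v\|^2$. This proves (a).

For (b), \eqref{eq:care} shows that $\ker X$ is invariant under $A$, and $A_c=A$ on it. Since $A_c$ is stable and all eigenvalues of $A$ have positive real part, $X$ is nonsingular. For a unit eigenvector $v$ of $X$ with eigenvalue $\lambda$,
\[
2\mu\lambda\le\lambda v^{\T}(A+A^{\T})v+\|Cv\|^2=\lambda^2\|B^{\T}v\|^2\le\lambda^2.\qedhere
\]
\end{proof}

In the next three examples, $0<\eps\le\delta\le1/12$ and $0\le\omega\le1$. For a real normal matrix of order $r$ with simple eigenvalues, call a real unit vector \emph{flat} if all its coordinates in an orthonormal eigenbasis have modulus $r^{-1/2}$. Such vectors exist: in the real block diagonal form, take $r^{-1/2}$ for each scalar block and $((2/r)^{1/2},0)$ for each block of order two.

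\begin{example}[Slow decay]\label{ex:decay}
Let $q=\lfloor\log(1/\eps)/(8\pi\delta)\rfloor\ge1$ and $r=2q+1$. Let $S$ be real and skew-symmetric with eigenvalues $\mathrm ij/(2q)$, $|j|\le q$. Take $A=S-\delta I$, $B=0$ and $C^{\T}$ flat. The triple lies in $\cP(1,0,\delta)$. The functions $e^{\mathrm ijt/(2q)}$ are orthogonal on $[0,4\pi q]$, so
\[
X\ge Q_{4\pi q}\ge e^{-8\pi\delta q}\,\frac{4\pi q}r\,I\ge4\eps I.
\]
Error $\eps$ therefore requires rank $r\ge\log(1/\eps)/(8\pi\delta)$. To have one nonzero input, append a decoupled scalar block with $(A,B,C)=(-1,1,0)$.
\end{example}

\begin{example}[Many unstable modes seen by one output]\label{ex:hermite}
Let $\omega>3\delta$ and $r=\lfloor\omega/(9\delta^2)\rfloor\ge\omega/(18\delta^2)$. Define $a>b\ge0$ by $(a+b)\sqrt r=1/3$ and $(a-b)\sqrt r=\omega/3$. On finitely supported sequences with orthonormal basis $e_0,e_1,\dots$, put
\[
Ue_j=\sqrt{j+1}\,e_{j+1},\qquad D=aU-bU^*.
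\]
The commutation relation $U^*U-UU^*=I$ gives $D^*D-DD^*=(a^2-b^2)I$. Hence, for every $s\in\mathbb C$,
\begin{equation}\label{eq:ccr}
\|(D-sI)z\|^2\ge(a^2-b^2)\|z\|^2=\frac\omega{9r}\|z\|^2\ge\delta^2\|z\|^2.
\end{equation}
Let $D_r$ be the leading section of $D$ of order $r$, and take
\[
A=D_r+\tfrac23\omega I,\qquad B=I,\qquad C=a\sqrt r\,e_{r-1}^{\T}.
\]
Then $\|D_r\|\le1/3$, $\|C\|\le1/3$ and $\|D_r+D_r^{\T}\|\le2\omega/3$. So $\|A\|\le1$ and $\frac23\omega I\le A+A^{\T}\le2\omega I$.

For $z$ supported on the first $r$ coordinates, $(D-sI)z$ consists of $(D_r-sI)z$ followed by $Cz$ and zeros. Thus \eqref{eq:ccr} shows that the triple lies in $\cP(1,\omega,\delta)$. By Lemma~\ref{lm:rank}, $X\ge\frac23\omega I>2\eps I$, and error $\eps$ requires rank $r$.
\end{example}

\begin{example}[One input and one output]\label{ex:lattice}
Let $0<h\le\omega/8$. Let $A$ be real and normal, with simple eigenvalues at the points $\mu_j$ of $h(\mathbb Z+\mathrm i\mathbb Z)$ in the rectangle $\omega/4\le\re\mu\le\omega/2$, $|\operatorname{Im}\mu|\le1/2$. Its order $r$ satisfies $\omega/(16h^2)\le r\le h^{-2}$. Take $B=C^{\T}$ flat.

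Given $s\in\mathbb C$, let $\mu_0$ be a nearest eigenvalue. For $j\ne0$ we have $|\mu_j-s|\ge|\mu_j-\mu_0|/2\ge h/2$, and hence $\sum_{j\ne0}|\mu_j-s|^{-2}\le ch^{-2}\log(1/h)$. In the eigenbasis, the Cauchy--Schwarz inequality gives
\[
|z_0|\le\sqrt r\,|Cz|+\sum_{j\ne0}|z_j|\le\frac{|Cz|}h+\frac{c\sqrt{\log(1/h)}}h\|(A-sI)z\|.
\]
Also $\sum_{j\ne0}|z_j|^2\le4h^{-2}\|(A-sI)z\|^2$. The same estimates hold for $A^{\T}$. So both margins are at least $h/(c_4\sqrt{\log(1/h)})$, with an absolute constant $c_4\ge1$.

Now choose $h=c_4\delta\sqrt{\log(1/\delta)}\ge\delta$, and suppose that $h\le\omega/8$. The triple lies in $\cP(1,\omega,\delta)$, and $X\ge\frac\omega2I>2\eps I$. Error $\eps$ thus requires rank $r\ge\omega/(16c_4^2\delta^2\log(1/\delta))$.
\end{example}

\begin{theorem}\label{thm:lower}
Let $0<\eps\le\delta\le1/12$, $0\le\omega\le1$ and $l\ge1$. For every sufficiently large $n$, there is a problem of order $n$ in $\cP(1,\omega,\delta)$, with $l$ outputs, for which every symmetric $X'$ with $\err(X')\le\eps$ has
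\[
\operatorname{rank}X'\ge\frac lc\Big(\frac\omega{\delta^2}+\frac1\delta\log\frac1{\delta\eps}\Big).
\]
There is also such a problem with $m=l$, provided that $\omega/\delta^2$ is replaced by $\omega/(\delta^2\log(1/\delta))$.
\end{theorem}
\begin{proof}
Since $\eps\le\delta$, we have $\log(1/(\delta\eps))\le2\log(1/\eps)$. Example~\ref{ex:decay} therefore accounts for the second term. Example~\ref{ex:hermite} accounts for the first if $\omega>3\delta$; otherwise the first term is at most a constant times the second. For $m=l$, use Example~\ref{ex:lattice} instead. If its condition $h\le\omega/8$ fails, the modified first term is again at most a constant times the second. In each case take the direct sum of $l$ copies of the example with the larger rank, and pad it with a block $A=-I$ that has no inputs or outputs.
\end{proof}

This matches Theorem~\ref{thm:main} for $\alpha=1$. It applies to every method, whatever its shifts, that takes the range of its answer from $C^{\T}$ and the vectors returned by products and solves. The dSDA itself does not attain this bound.

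\begin{example}[The rate of the dSDA]\label{ex:sda}
Let $\alpha\ge1$, $0<\delta\le1/2$, $A=\left[\begin{smallmatrix}0&\alpha\\-\alpha&0\end{smallmatrix}\right]$ and $B=C=\delta I$. The triple lies in $\cP(\alpha,0,\delta)$ and may be embedded in a larger problem as a direct summand. Here $X=I$ and $A_c=A-\delta^2I$. For every $\gamma>0$,
\[
R^{\T}R=\frac{(\gamma-\delta^2)^2+\alpha^2}{(\gamma+\delta^2)^2+\alpha^2}\,I\ge\Big(1-\frac{2\delta^2}\alpha\Big)I.
\]
Lemma~\ref{lm:sda} gives $\err(H_k)\ge\frac12\exp(-4\delta^22^k/\alpha)$.

Together with Theorem~\ref{thm:sda}, this shows that for $\alpha=1$ and $\eps\le\delta\le1/12$ the dSDA needs $2^k=\Theta(\delta^{-2}\log(1/\eps))$ block solves in the worst case. When $\omega\le\delta$, the \alg\ saves a factor of order $1/\delta$.
\end{example}

\begin{remark}\label{rk:size}
Example~\ref{ex:hermite} also shows why the estimates had to avoid $\|X\|$ and $\|Y\|$. Put $\mu=\omega/3$, and let $Q$ solve $A^{\T}Q+QA=H$. The dual CARE gives $Y^{-1}\le Q\le(2\mu)^{-1}I$. The matrix $K=(I-A)(I+A)^{-1}$ satisfies $\|K\|^2\le1-\mu$, and $Q-K^{\T}QK$ has rank one. Hence $\lambda_r(Q)\le(1-\mu)^{r-1}/(2\mu)$, so $\|Y\|\ge2\mu e^{\mu(r-1)}$. The exponent has order $\omega^2/\delta^2$. For the dual triple the same bound holds for $\|X\|$.
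\end{remark}

\section{Conclusions}\label{sec:con}
Norm bounds and the margins of stabilizability and detectability suffice to bound the numerical rank of the solution of a CARE, independently of its order. For normalized coefficients and $\eps\le\delta\le1/12$, the worst-case rank is
\[
\Theta\big(l(\omega\delta^{-2}+\delta^{-1}\log(1/\eps))\big).
\]
The single-shift subspace of the dSDA attains it through a regularized projection that is always solvable and needs no stabilizing initial guess. In this worst-case sense, the suggestion in \cite{GCLL2} that one shift suffices is correct.

Our results assume exact arithmetic and a known lower bound $\delta$ for the margins. The constants are not optimized, and we report no numerical experiments. The effect of rounding errors, and the logarithmic gap for $m=l$, are not settled here.

\appendix
\section{Proof of Lemma~\ref{lm:delay}}\label{app:delay}
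By translation, take $t_1=0$. By a cutoff and a limit, we may assume that $z$ vanishes near $-\infty$. Put
\[
a:=\delta^2/32,\qquad\psi(t):=-\beta t+\tfrac a2\max\{t,0\}^2.
\]
Then $\psi'\ge-\delta/4$, and $0\le\psi''\le a$ almost everywhere. Also $e^{-\psi}=\varrho$ on $(-\infty,0]$. Since $\beta^2/(2a)\le1$, we have $e^{-\psi}\le e\varrho$ everywhere.

\emph{Step 1: compact support.} Let $\phi$ be absolutely continuous and compactly supported, with $\phi'\in L^2(\mathbb R)$. We claim that, with norms in $L^2(\mathbb R)$,
\begin{equation}\label{eq:carleman}
\delta\|e^{-\psi}\phi\|\le3\|e^{-\psi}\cD\phi\|.
\end{equation}
For $r\in\mathbb R$ define the window
\[
m_r(t):=\exp\big(-\psi(r)-\psi'(r)(t-r)-a(t-r)^2\big).
\]
It satisfies
\[
\Big(\frac d{dt}+\psi'(r)-A\Big)(m_r\phi)=m_r(\phi'-A\phi)-2a(t-r)m_r\phi.
\]
By the triangle inequality, \eqref{eq:hautus} holds for $\re s\ge-\delta/4$ with $3\delta/4$ in place of $\delta$. Plancherel's theorem on the line $\re s=\psi'(r)$ therefore gives
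\begin{equation}\label{eq:window}
\tfrac34\delta\|m_r\phi\|\le\|m_r\cD\phi\|+\|2a(t-r)m_r\phi\|.
\end{equation}

Put $\Omega(t):=\int m_r(t)^2\,dr$. From $0\le\psi(t)-\psi(r)-\psi'(r)(t-r)\le a(t-r)^2/2$ we get
\[
e^{-2a(t-r)^2}\le e^{2\psi(t)}m_r(t)^2\le e^{-a(t-r)^2},
\]
and so
\begin{equation}\label{eq:Omega}
\sqrt{\pi/(2a)}\le e^{2\psi(t)}\Omega(t)\le\sqrt{\pi/a}.
\end{equation}
Furthermore $\partial_r(m_r^2)=-2(2a-\psi''(r))(r-t)m_r^2$. Integration by parts in $r$ gives
\[
\Omega(t)=\int2\big(2a-\psi''(r)\big)(r-t)^2m_r(t)^2\,dr\ge2a\int(r-t)^2m_r(t)^2\,dr.
\]
Hence $\int4a^2(t-r)^2m_r(t)^2\,dr\le2a\,\Omega(t)=(\delta/4)^2\Omega(t)$. Taking $L^2$ norms with respect to $r$ in \eqref{eq:window}, we obtain
\[
\tfrac34\delta\|\Omega^{1/2}\phi\|\le\|\Omega^{1/2}\cD\phi\|+\tfrac14\delta\|\Omega^{1/2}\phi\|.
\]
With \eqref{eq:Omega} and $2\cdot2^{1/4}<3$, this proves \eqref{eq:carleman}.

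\emph{Step 2: the right endpoint.} Put $\tau:=12/\delta$, $g(t):=e^{-\psi(t)}\|z(t)\|$, and
\[
\Lambda:=\|g\|_{(-\infty,L-\tau)},\qquad\Delta:=\|e^{-\psi}\cD z\|_{(-\infty,L)}.
\]
Multiply $z$ by the cutoff that equals $1$ up to $L-\tau$ and falls linearly to $0$ at $L$. Then \eqref{eq:carleman} gives
\begin{equation}\label{eq:cut}
\delta\Lambda\le3\big(\Delta+\tau^{-1}\|g\|_{(L-\tau,L)}\big).
\end{equation}
Since $a(L-2\tau)=\omega+\delta/4$, we have $\psi'\ge\omega$ on $[L-2\tau,L]$. Variation of constants then yields
\[
g(t)\le g(s)+\sqrt{2\tau}\,\Delta\qquad(L-2\tau\le s\le t\le L).
\]
Choose $s\in[L-2\tau,L-\tau]$ with $g(s)\le\tau^{-1/2}\Lambda$. It follows that
\[
\tau^{-1}\|g\|_{(L-\tau,L)}\le\Lambda/\tau+\sqrt2\,\Delta.
\]
As $3/\tau=\delta/4$, \eqref{eq:cut} now gives $\delta\Lambda\le4(1+\sqrt2)\Delta\le10\Delta$. Finally,
\[
\|\varrho z\|_{(-\infty,0)}\le\Lambda,\qquad\Delta\le e\|\varrho\,\cD z\|_{(-\infty,L)},
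\]
and $10e<28$.\qed

\section{Proof of Lemma~\ref{lm:stab}}\label{app:stab}
\emph{Step 1: frequency response.} Let $\re s=0$, $b\in\mathbb C^m$ and $z=(sI-A_c)^{-1}Bb$. With $u_0:=b-B^{\T}Xz$, we have $sz=Az+Bu_0$. Multiplying \eqref{eq:care} by $z^*$ and $z$ gives
\[
\|Cz\|^2+\|u_0\|^2=\|b\|^2.
\]
By \eqref{eq:hautus}, $\delta\|z\|\le\|b\|$. Lemma~\ref{lm:pair}, with $\xi(t)=e^{st}z$ and $S=2L$, gives
\[
\|X^{1/2}z\|\le\sqrt{2L}\,\|b\|+28\delta^{-1/2}\|z\|.
\]
Hence
\begin{equation}\label{eq:freq}
|z|_X\le c\delta^{-3/2}\|b\|.
\end{equation}

\emph{Step 2: input directions.} Let $b\in\mathbb R^m$ be a unit vector. Take the optimal trajectory from $v=Bb$, and put $f(t):=b^{\T}B^{\T}p(t)$. Then $f(0)=J$ and $\|f\|_{(0,\infty)}^2\le J$.

Theorem~\ref{thm:dom} with $T=3L$ gives $1+\|X\|\le2^d$ for an integer $d\le c\delta^{-2}$. Let $q$ be the Taylor polynomial of $f$ at $0$ of degree $d$, and let $h=1/(4\alpha)$. Since $(x,p)=e^{t\cH}(v,Xv)$ and $h\|\cH\|\le1/2$, we have
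\[
|f-q|\le(1+\|X\|)2^{-d}\le1\quad\text{on }[0,h].
\]
Expansion in Legendre polynomials gives $|q(0)|\le(d+1)h^{-1/2}\|q\|_{(0,h)}$. Therefore $J\le(d+1)(2\sqrt{\alpha J}+1)$, and so $J\le c\alpha\delta^{-4}$. Thus
\begin{equation}\label{eq:BXB}
\|(I+X)^{1/2}B\|\le c\sqrt\alpha\,\delta^{-2}.
\end{equation}

\emph{Step 3: continuation.} Suppose that $A-GX'$ is not stable. Then, for some $t\in(0,1]$, the matrix $A_c+tG(X-X')$ has an eigenvalue $s$ with $\re s=0$. Let $z$ be a corresponding eigenvector, and put $b:=tB^{\T}(X-X')z$. Then $z=(sI-A_c)^{-1}Bb$, so $b\ne0$. By \eqref{eq:freq} and \eqref{eq:BXB},
\[
\|b\|\le\err(X')\,\|(I+X)^{1/2}B\|\,|z|_X\le c\sqrt\alpha\,\delta^{-7/2}\err(X')\,\|b\|.
\]
This is impossible when $\err(X')\le\delta^4/(c_0\alpha)$ and $c_0$ is large enough.\qed

\end{document}
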